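# Exactly Fair Densities via Boosting at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soen, Husain and Nock boost a fair initial density towards the data and preserve a statistical rate $\tau$ by shrinking the steps. Their total progress in KL divergence is then at most $\log(1/\tau)$, however long they boost. We remove this cap. Our iterates meet any prescribed statistical and representation rates exactly, including perfect parity and overlapping groups. Under the weak learning assumption, each round lowers the KL divergence by an explicit constant that does not depend on the fairness level. Without that assumption, we compete with the best fair exponential family density at rate $O(1/T)$, although this benchmark is NP-hard to compute. No boosting algorithm can improve either the constant or the rate. Both guarantees carry over to a sampler that is trained on finitely many examples, evaluates no integrals, and has an exactly fair output law.

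## 1 Introduction

A dataset that under-represents a group, or gives it too few favourable labels, passes the imbalance on to the models trained on it. Pre-processing replaces the data distribution $P$ by a nearby distribution without these defects (Calmon et al., 2017; Celis et al., 2020).

Soen, Husain and Nock (2023) gave a boosting algorithm for this task, FBDE, which also applies to continuous features. It repeatedly tilts a fair density $Q_0$ by classifiers that tell real examples from generated ones. Fairness comes from keeping the total tilt small, and this limits the progress
$$\Delta(Q)=\mathrm{KL}(P,Q_0)-\mathrm{KL}(P,Q).$$
By their Theorem 3.6, their exactly fair scheme has $\Delta(Q_T)\le\log(1/\tau)$ for every number of rounds $T$. This is about $0.22$ nats at $\tau=0.8$ and zero at $\tau=1$. Their second scheme gains $O(\log T)$, but its fairness guarantee decays to zero. They also observe that sampling error can break both fairness guarantees, and leave that problem open.

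**Our Contributions.** We show that exact fairness costs no additional calls to the weak learner.

1. Every iterate is exactly fair, for any finite family of groups (Theorem 3.1). Each round gains a constant $\kappa$ that depends only on the weak learner (Theorem 3.4).
2. With no weak learning assumption, we come within $O(B^2/T)$ of every fair exponential family density whose coefficients have $\ell_1$ norm at most $B$ (Theorem 3.5).
3. A sampler trained on finite data keeps fairness exactly, and keeps both convergence bounds up to any $\varepsilon>0$ (Theorems 3.2 and 3.6). Its sample size is nearly linear in the number $m$ of groups, although they may have $2^m$ intersections. Under a margin condition the dependence is logarithmic.
4. The constant $\kappa$ and the rate $B^2/T$ are optimal over all boosting algorithms (Theorem 4.1).

Table 1 compares the guarantees. In it, $\gamma_P$ and $\gamma_Q$ are the edges of the weak learner.

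| Algorithm | Statistical rate | Progress $\Delta(Q_T)$ |
|---|---|---|
| FBDE, exact | $\tau$ | at most $\log(1/\tau)$ |
| FBDE, relative | $\tau^{1+\log T}$ | at most $\frac12(1+\log T)\log(1/\tau)$ |
| Cranko and Nock (2019) | no guarantee | at least $T\gamma_P\gamma_Q/2$ |
| This paper | any $\tau\in(0,1]$ | at least $T\kappa\ge T(\gamma_P+\gamma_Q)^2/2$, with $\kappa$ optimal |

*Table 1: Guarantees after $T$ rounds of weak learning.*

**Related Work.** Boosting a density with discriminators goes back to Grover and Ermon (2018) and Cranko and Nock (2019). The shrinking steps of FBDE come from work on privacy (Husain et al., 2020). Kamiran and Calders (2012) reweight label–group cells, an operation we also use. Krchova et al. (2023) and Jiang et al. (2026) adjust a trained generator at sampling time. Asiaee and Aryan (2026) boost classifiers on fair training weights, with a bound in which fairness reduces the edge.

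Our ingredients have the following origins. Without its variance term, our first step rule is the maximum entropy update of Dudík et al. (2007), and the variance term comes from Bennett's inequality (Hoeffding, 1963). The second rule is a Frank–Wolfe step (Jaggi, 2013), rescaled as in Hazan and Singh (2021). The sampler combines importance resampling (Rubin, 1988), empirical likelihood weights (Owen, 2001) and a contrastive loss (van den Oord et al., 2018). Its analysis uses the duality between reverse information projections and e-variables (Csiszár and Tusnády, 1984; Larsson et al., 2025). Random weak hypotheses were used for lower bounds by Freund (1995).

## 2 Setting and Motivation

Let $\mathcal Z=\mathcal X\times\mathcal Y\times\mathcal S$. The input space $\mathcal X$ is arbitrary. The label set $\mathcal Y$ is finite and contains a favourable label $1$ and at least one other label. The set $\mathcal S$ of sensitive values is finite. Classifiers take values in $[-1,1]$. For a bounded function $U$, write $\nu^U$ for the distribution proportional to $e^U\nu$. Proofs are in the Appendix.

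Fix a family $\mathcal G$ of $m$ *groups*. These are measurable subsets of $\mathcal X\times\mathcal S$, and they include the sensitive classes $\{S=s\}$.

**Definition 2.1.** Fix $\tau,\rho\in(0,1]$. For $\lambda\in[0,1]$, let $\mathcal F_\lambda$ be the set of distributions $Q$ with
$$Q(s)\ge\rho\,Q(s')\quad(s,s'\in\mathcal S),\qquad \tau\lambda\,Q(g)\le Q(g,Y=1)\le\lambda\,Q(g)\quad(g\in\mathcal G).\tag{1}$$
A distribution is **fair** if it belongs to $\mathcal F=\bigcup_\lambda\mathcal F_\lambda$.

When $\mathcal G$ contains only the sensitive classes, this means representation rate at least $\rho$ and statistical rate at least $\tau$, the criteria of Soen et al. Each $\mathcal F_\lambda$ is convex, but $\mathcal F$ need not be.

We are given $Q_0\in\mathcal F$ with $\mathrm{KL}(P,Q_0)<\infty$. The best attainable divergence is
$$\mathrm{OPT}=\min_{Q\in\mathcal F}\mathrm{KL}(P,Q).$$

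The groups and the event $\{Y=1\}$ partition $\mathcal Z$ into finitely many nonempty *cells* $a$. We write $p$ and $q$ for the cell marginals of $P$ and $Q$. Fairness depends only on $q$, and the chain rule gives
$$\mathrm{KL}(P,Q)=\mathrm{KL}(p,q)+\sum_ap(a)\,\mathrm{KL}\big(P(\cdot\mid a),Q(\cdot\mid a)\big).\tag{2}$$
Fair marginals form a compact set. Hence some fair $q^*$ satisfies $\mathrm{KL}(p,q^*)=\mathrm{OPT}$.

### 2.1 Why Change the Query?

FBDE asks its weak learner to separate $P$ from the current fair density. Better step sizes cannot make this query sufficient.

Take $\mathcal S=\{0,1\}$, $P(S=0)=0.9$ and $\rho=0.8$. Let $c=1/2$ on $\{S=0\}$ and $c=-1$ elsewhere. Then $\mathbb E_Pc=0.35$, while $\mathbb E_Qc\le-1/6$ for every fair $Q$. A valid weak learner can return this classifier forever and reveal nothing about $x$.

We therefore *lift* the model before each query, by putting the data's imbalance back into it. The lifted model is used only in training.

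## 3 Lifted Fair Boosting

### 3.1 Distribution Estimator

Our two estimators share one loop. It takes three inputs:

- a target distribution $P'$;
- finitely many distributions $\nu_i$, with probability weights $\pi_i$;
- a set $\mathcal V$ of *offsets*, which is the convex hull of finitely many bounded functions.

Define the loss and the lifted model by
$$L(U)=-\mathbb E_{P'}U+\sum_i\pi_i\log\mathbb E_{\nu_i}e^U,\qquad R(U)=\sum_i\pi_i\,\nu_i^U.$$

> **Algorithm 1.** Set $F_0=0$, and let $U_0$ minimise $L$ over $\mathcal V$. For $t=1,\dots,T$:
>
> 1. Call the weak learner: $c_t\leftarrow\mathrm{WL}(P',R(U_{t-1}))$.
> 2. Update $F_t$ by one of two schemes, fixed in advance.
>    - **Edge scheme:** $F_t=F_{t-1}+\theta_tc_t$.
>    - **Averaging scheme:** $F_t=(1-\eta_t)F_{t-1}+\eta_t(B/\zeta)c_t$, where $\eta_t=2/(t+1)$.
> 3. Let $U_t$ minimise $L$ over $F_t+\mathcal V$.

The parameters $\theta_t$, $B$ and $\zeta$ are set in Section 3.4.

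**The population estimator** has access to exact expectations, as in the analysis of FBDE. It takes $P'=P$ and $\mathcal V=\{0\}$, with one component $\nu_a=Q_0(\cdot\mid a)$ of weight $p(a)$ for each cell. If $Q_0(a)=0$, any distribution on $a$ serves as $\nu_a$. For $t\ge1$ it outputs
$$Q_t=\sum_aq^*(a)\,\nu_a^{F_t}.$$
When $Q_0$ and $q^*$ charge every cell, this is again an exponential family. Its sufficient statistics are the classifiers and the cell indicators.

### 3.2 Fairness Guarantees

The cell marginal of $Q_t$ is $q^*$ by construction. This proves the following statement.

**Theorem 3.1.** For all $\tau,\rho\in(0,1]$, all classifiers and all step sizes, every $Q_t$ is fair.

Unlike FBDE, the estimator does not need $Q_0$ to be strictly fairer than the target.

### 3.3 Sampling

The population estimator needs a probability, a normaliser and a conditional sampler for each cell. There can be exponentially many cells, most of them absent from the data. We replace these quantities by a small number of dual variables.

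Fix an integer $J\ge4$ and the grid $\Lambda=\{1/J,\dots,(J-1)/J\}$. Write the constraints (1) as $\mathbb E_Qf_j\le0$, where $f_j$ ranges over
$$\rho\mathbf 1_{s'}-\mathbf 1_s,\qquad \mathbf 1_g(\mathbf 1_{Y=1}-\lambda),\qquad \mathbf 1_g(\tau\lambda-\mathbf 1_{Y=1}).$$
For $\lambda\in\Lambda$, define the set of *certificates*
$$\Phi_\lambda=\Big\{\phi=1+\sum_j\mu_jf_j:\ \mu_j\ge0,\ \ \phi\ge1/J\text{ on }\mathcal Z\Big\}.$$
Every certificate has mean at most one under every member of $\mathcal F_\lambda$.

**Training** uses $2n$ independent examples from $P$.

1. For each $\lambda\in\Lambda$, let $\hat\phi_\lambda\in\Phi_\lambda$ maximise the average of $\log\phi$ over the first $n$ examples. Let $\hat\lambda$ be a grid point at which this maximum is smallest.
2. Join each remaining example with $N-1$ fresh draws from $Q_0$ to form a *pool*. Let $\nu_i$ be the empirical distribution of pool $i$, and let $\pi_i=1/n$.
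3. Run Algorithm 1, taking for $P'$ the empirical distribution of these remaining examples, and
$$\mathcal V=\mathrm{conv}\big(\{0\}\cup\{\log\hat\phi_\lambda:\lambda\in\Lambda\}\big).$$

**Generating one example** takes three steps.

1. Draw a fresh pool $\omega\sim Q_0^N$. Weight its points in proportion to $e^{U_T}$, and let $r_\omega$ be the resulting cell marginal.
2. Let $q_\omega$ minimise $\mathrm{KL}(r_\omega,q)$ over the cell marginals of $\mathcal F_{\hat\lambda}$. Break ties by least Euclidean norm.
3. Draw a cell from $q_\omega$. Return a pool point of that cell, chosen in proportion to its weight. If the pool misses the cell, return a fixed point of the cell.

Let $\hat Q$ be the law of the returned example, given the training run. Conditionally on $\omega$, this law lies in the convex set $\mathcal F_{\hat\lambda}$. Averaging over $\omega$ proves the next theorem.

**Theorem 3.2.** For every $n$, $N$ and $T$, and every outcome of training, $\hat Q$ is fair.

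### 3.4 Convergence

**Definition 3.3 (WLA).** Let $\gamma_P,\gamma_Q\in(0,1)$ and $0<v\le1-\gamma_Q^2$. A classifier $c$ satisfies the weak learning assumption $\mathrm{WLA}(\gamma_P,\gamma_Q,v)$ on $(P',R)$ if
$$\mathbb E_{P'}c\ge\gamma_P,\qquad\mathbb E_Rc\le-\gamma_Q,\qquad\mathrm{Var}_R\,c\le v.$$

These are the three parameters of Theorem 3.5 of Soen et al. They assume the edges on all pairs of distributions, and we need them only on the pairs queried. At $v=1-\gamma_Q^2$ the variance condition holds automatically. Put
$$\ell=-\gamma_Q-\frac v{1+\gamma_Q},\qquad\alpha=\frac{\gamma_P-\ell}{1-\ell},\qquad\beta=\frac{-\gamma_Q-\ell}{1-\ell},$$
$$\kappa=\mathrm{kl}(\alpha,\beta),\qquad\theta=\frac1{1-\ell}\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)},\tag{3}$$
where $\mathrm{kl}$ is the binary relative entropy. Since $\ell\ge-1$, Pinsker's inequality gives
$$\kappa\ge(\gamma_P+\gamma_Q)^2/2\ge2\gamma_P\gamma_Q.$$

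**Theorem 3.4.** Run the population estimator with the edge scheme. Suppose each $c_t$ satisfies the WLA on its query, and obtain $\theta_t,\kappa_t$ from that round's parameters by (3). Then
$$\mathrm{KL}(P,Q_{t-1})-\mathrm{KL}(P,Q_t)\ge\kappa_t,\qquad\text{and so}\qquad\Delta(Q_T)\ge\sum_{t\le T}\kappa_t.$$

With fixed parameters, $(\mathrm{KL}(P,Q_0)-\mathrm{OPT}-\varepsilon)/\kappa$ successful rounds therefore bring the divergence within $\varepsilon$ of $\mathrm{OPT}$.

Fixed edges cannot persist once the lifted model is close to $P$. Our second guarantee needs no positive edge. Let $\mathcal H$ be a class of classifiers, and let $\zeta\in(0,1]$ and $\iota\ge0$. Call $c$ a **$(\zeta,\iota)$-response** on $(P',R)$ if
$$\mathbb E_{P'}c-\mathbb E_Rc\ \ge\ \zeta\sup_{h\in\mathcal H}\big|\mathbb E_{P'}h-\mathbb E_Rh\big|-\iota.$$
For finite $\mathcal H$, a $(1,0)$-response always exists in $\pm\mathcal H$. Let $\mathcal H_B=B\cdot\mathrm{conv}(\pm\mathcal H)$ and
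$$K_B=\min\Big\{\inf_{F\in\mathcal H_B:\ Q_0^F\text{ fair}}\mathrm{KL}(P,Q_0^F),\ \ \ \mathrm{OPT}+\inf_{F\in\mathcal H_B}\mathrm{KL}(P,Q_0^F)\Big\}.\tag{4}$$

**Theorem 3.5.** Run the population estimator with the averaging scheme and $(\zeta,\iota)$-responses. Then
$$\mathrm{KL}(P,Q_T)\le K_B+\frac{8B^2}{\zeta^2(T+1)}+\frac{B\iota}\zeta.$$

The first term of (4) covers every fair density that FBDE could build from $\mathcal H$ with steps of total size at most $B$, even if classifiers and steps were chosen in hindsight. The second term gives $K_B=\mathrm{OPT}$ whenever $P$ itself lies in the exponential family.

Both theorems hold for the sampler. Let $\chi=\mathbb E_{Q_0}(dP/dQ_0)^2$. Say that the constraints have **margin** $\sigma>0$ if $\tau,\rho\le1-\sigma$ and some distribution with uniform $S$ gives every group mass at least $\sigma$.

**Theorem 3.6.** Suppose that $\mathcal H$ is finite, that the weak learner answers in $\pm\mathcal H$, and that $\chi<\infty$. Fix $\bar B\ge1$ and $\varepsilon,\delta\in(0,1)$, and take $J=\lceil24/\varepsilon\rceil$. There are
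$$n=\tilde O\!\left(\frac{m+\bar B^2\log(2|\mathcal H|/\delta)}{\varepsilon^2}\right),\qquad N=\tilde O\!\left(\frac{\chi m}{\varepsilon^2}\right)$$
for which the following hold with probability at least $1-\delta$.

(a) With the edge scheme, if each $c_t$ satisfies the WLA on its empirical query and $\sum_t\theta_t\le\bar B$, then
$$\Delta(\hat Q)\ge\sum_{t\le T}\kappa_t-\varepsilon.$$

(b) With the averaging scheme, if each $c_t$ is a $(\zeta,\iota)$-response on its empirical query and $B/\zeta\le\bar B$, then
$$\mathrm{KL}(P,\hat Q)\le K_B+\frac{8B^2}{\zeta^2(T+1)}+\frac{B\iota}\zeta+\varepsilon.$$

Under margin $\sigma$, one may replace $m$ by $\log(2m)/(\sigma\varepsilon)^4$ in both $n$ and $N$. The notation $\tilde O$ hides powers of the logarithms of $|\mathcal S|$ and of the two displayed sizes.

The general bound needs no minimum group mass and allows $\tau=\rho=1$. The pool size does not grow with $\bar B$, although the weights $e^{U_T}$ may be exponential in $\bar B$.

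The proof rests on a cancellation. Lifting a fair competitor by a suitable certificate lowers its divergence from $P$ by at least about $\mathrm{OPT}$. Projecting the pools raises the divergence of our model by at most about the same amount. Between these two operations, the problem is convex and has no fairness constraint.

## 4 Optimality

A **$T$-call booster** is a randomised algorithm that knows $Q_0$, the constraints and $p$. It draws $n$ examples from $P$ and makes $T$ adaptive calls $\mathrm{WL}(P^W,R)$. In each call it chooses any distribution $R$ and any reweighting $W$ with $|W|\le W_0$. It receives each classifier as a complete function, and learns about $\mathcal H$ only through these replies. It may then output *any* fair distribution $Q$. The weak learner may adapt to the booster's examples and past calls.

**Theorem 4.1.** Let $\mathcal G$ consist of the sensitive classes. Fix $\tau,\rho,p,T,n,W_0$ and $\varepsilon>0$. In each case below there are a domain $\mathcal X$ and a fair $Q_0$ with the following property. For every $T$-call booster, there are a target $P$ with marginal $p$ and a weak learner for which the stated conclusions hold with probability at least $1-\varepsilon$.

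(a) Fix $\gamma_P,\gamma_Q,v$ and an integer $d\ge T$. Then $\mathrm{KL}(P,Q_0)-\mathrm{OPT}\ge d\kappa$, every reply satisfies $\mathrm{WLA}(\gamma_P,\gamma_Q,v)$, and
$$\Delta(Q)\le T\kappa+\varepsilon.$$

(b) Fix $\iota>0$ and $0<B\le2T$. Then, for a class $\mathcal H$ of size $2T$ with $K_B=\mathrm{OPT}$, every reply is a $(1,\iota)$-response in $\pm\mathcal H$, and
$$\mathrm{KL}(P,Q)\ge K_B+\frac{B^2}{16T}.$$

Thus Theorem 3.4 has the exact constant for every choice of edges and variance, and Theorem 3.5 has the right order for $\zeta=1$. When $p$ is itself fair, the proof applies to unconstrained outputs too. Dropping fairness would therefore not improve either rate.

Our estimators leave the family $\{Q_0^F\}$ over which the benchmark is defined. Optimising within its fair part is intractable.

**Proposition 4.2.** Let $P$, $Q_0$ and $\mathcal H$ be given as finite tables, with $B$ and $1/\varepsilon$ in unary. It is NP-hard to approximate the first infimum in (4) to within $\varepsilon$, even for disjoint groups and $\tau=\rho=1$.

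## 5 Limitations and Conclusion

Exact representation and statistical rates can be maintained throughout boosting at the optimal unconstrained rate, and they survive finite-sample training and generation.

The guarantees concern the generated data, and do not by themselves make a downstream classifier fair on $P$. We count weak learner calls and samples, and assume that the auxiliary optimisation problems are solved exactly. The sampler's problems are convex, but they can have one variable or constraint per cell, so we claim no running time for arbitrary overlapping groups. Fairness needs only a feasible $q_\omega$, not an optimal one. Finally, our lower bounds concern calls in the population model. We do not claim that the sample sizes in Theorem 3.6 are optimal.

# Appendix

We repeatedly use the Donsker–Varadhan inequality: for bounded $f$,
$$\mathbb E_\mu f\le\mathrm{KL}(\mu,\nu)+\log\mathbb E_\nu e^f.\tag{DV}$$
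The standard concentration, symmetrisation and contraction inequalities can be found in Boucheron et al. (2013).

## A Proof of Theorems 3.4 and 3.5

We first analyse Algorithm 1 for arbitrary inputs.

**Lemma A.1.**

(a) With the edge scheme and the WLA, $L(U_t)\le L(U_{t-1})-\kappa_t$.

(b) With the averaging scheme and $(\zeta,\iota)$-responses, every $U^\circ\in\mathcal H_B+\mathcal V$ satisfies
$$L(U_T)\le L(U^\circ)+\frac{8B^2}{\zeta^2(T+1)}+\frac{B\iota}\zeta.$$

*Proof.* Write $U=U_{t-1}=F_{t-1}+V$ with $V\in\mathcal V$, and $R=R(U)$. For bounded $W$,
$$L(U+W)-L(U)=-\mathbb E_{P'}W+\sum_i\pi_i\log\mathbb E_{\nu_i^U}e^W.$$
The derivative of $L$ at $U$ in direction $W$ is therefore $D(W)=\mathbb E_RW-\mathbb E_{P'}W$. Applying Jensen's inequality within the components, and then across them, gives
$$D(W)\le L(U+W)-L(U)\le\log\mathbb E_Re^W-\mathbb E_{P'}W.\tag{5}$$
Step 3 of the algorithm also ensures $L(U_t)\le L(F_t+V)$.

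(a) We drop the index $t$ from the parameters. Bennett's lemma (Dembo and Zeitouni, 1998, Lemma 2.4.1) states the following. If $c\le1$ has mean $\mu<1$ and variance at most $v$, then for $\theta\ge0$,
$$\mathbb Ee^{\theta c}\le(1-\beta_\mu)e^{\theta\ell_\mu}+\beta_\mu e^\theta,\qquad\ell_\mu=\mu-\frac v{1-\mu},\quad\beta_\mu=\frac v{(1-\mu)^2+v}.$$
For $\mu\le0$ and $v\le1$, both $\ell_\mu$ and $\beta_\mu$ are nondecreasing in $\mu$. We may thus replace $\mu=\mathbb E_Rc_t$ by $-\gamma_Q$, where they equal $\ell$ and $\beta$. By (5), the loss falls by at least
$$\theta(\gamma_P-\ell)-\log\big(1-\beta+\beta e^{\theta(1-\ell)}\big)=\alpha\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}-\log\frac{1-\beta}{1-\alpha}=\kappa.$$

(b) Write $U^\circ=F^\circ+V^\circ$, and let $W=(B/\zeta)c_t-F_{t-1}$. The response condition gives
$$D(W)\le D(F^\circ-F_{t-1})+B\iota/\zeta.$$
Optimality of $V$ gives $D(V^\circ-V)\ge0$. Together with (5), these yield
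$$D(W)\le D(U^\circ-U)+B\iota/\zeta\le L(U^\circ)-L(U)+B\iota/\zeta.$$
Since $|W|\le2B/\zeta$, Hoeffding's lemma and (5) give
$$L(U_t)\le L(U)+\eta_tD(W)+2\eta_t^2B^2/\zeta^2.$$
Set $e_t=L(U_t)-L(U^\circ)-B\iota/\zeta$. Then $e_t\le(1-\eta_t)e_{t-1}+2\eta_t^2B^2/\zeta^2$, and so
$$t(t+1)e_t\le(t-1)t\,e_{t-1}+8B^2/\zeta^2.$$
Summing over $t\le T$ proves the claim. ∎

*Proof of the theorems.* Consider the population estimator, and let
$$C_0=\sum_ap(a)\,\mathrm{KL}\big(P(\cdot\mid a),\nu_a\big).$$
Let $q^F$ be the cell marginal of $Q_0^F$. By (2), for $t\ge1$ and bounded $F$,
$$\mathrm{KL}(P,Q_t)=\mathrm{OPT}+C_0+L(F_t),\qquad\mathrm{KL}(P,Q_0^F)=\mathrm{KL}(p,q^F)+C_0+L(F).$$
The term $\mathrm{KL}(p,q^F)$ is always nonnegative, and it is at least $\mathrm{OPT}$ when $Q_0^F$ is fair. In particular, $\mathrm{KL}(P,Q_0)\ge\mathrm{OPT}+C_0+L(0)$. Theorem 3.4 now follows from Lemma A.1(a). Lemma A.1(b) gives Theorem 3.5 for each of the two terms of (4). ∎

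## B Proof of Theorem 3.6

Put $b=\log(|\mathcal S|J)$.

### B.I Certificates

**Lemma B.1.**

(a) For $\lambda\in\Lambda$, the set $\Phi_\lambda$ is compact and $|\log\phi|\le b$ for all $\phi\in\Phi_\lambda$.

(b) Let $\lambda\in\Lambda$, let $r$ be a cell marginal, and let $q$ minimise $\mathrm{KL}(r,q)$ over the marginals of $\mathcal F_\lambda$. Then some $\phi\in\Phi_\lambda$ satisfies $r(a)/q(a)\le e^{2/J}\phi(a)$ whenever $r(a)>0$.

(c) For every fair $Q$ there is $\lambda\in\Lambda$ such that $\mathbb E_Q\phi\le e^{4/J}$ for all $\phi\in\Phi_\lambda$.

*Proof.* (a) Take a point $(x,y,s)$. Consider the law with input fixed at $x$, uniform $S$, and an independent label equal to $1$ with probability $\lambda$. It lies in $\mathcal F_\lambda$ and gives the point's cell mass at least $1/(|\mathcal S|J)$. Certificates are positive and constant on cells, and have mean at most one under this law. Hence $\phi\le|\mathcal S|J$. So $\Phi_\lambda$ is a bounded polyhedron in a finite-dimensional space, and it contains the constant $1$.

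(b) Averaging the laws in (a), one for each cell, gives a member of $\mathcal F_\lambda$ that charges every cell. So $\mathrm{KL}(r,q)<\infty$. Let $\varrho=r/q$ on the support of $r$, and $\varrho=0$ elsewhere.

Differentiating $\mathrm{KL}(r,\cdot)$ from $q$ towards a feasible $q'$ shows that $\sum_aq'(a)\varrho(a)\le1$. By linear programming duality, there are $\mu_j\ge0$ such that
$$\varrho\le\phi_0:=1+\sum_j\mu_jf_j$$
on every cell. Take $\phi=(1-1/J)\phi_0+1/J$, and use $(1-1/J)^{-1}\le e^{2/J}$.

(c) Let $Q\in\mathcal F_{\lambda_0}$. We overwrite its label with a small probability $\eta$, independently of the example.

- If $\lambda_0\ge1/2$, let $\lambda$ be the largest grid point at most $\lambda_0$. Take $\eta=1-\lambda/\lambda_0$ and overwrite with a label other than $1$. All group rates are multiplied by $\lambda/\lambda_0$.
- If $\lambda_0<1/2$, let $\lambda$ be the smallest grid point at least $\lambda_0$. Take $\eta=(\lambda-\lambda_0)/(1-\lambda_0)$ and overwrite with $1$. The rates then lie in $[(1-\eta)\tau\lambda_0+\eta,\ \lambda]\subseteq[\tau\lambda,\lambda]$.

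In both cases $\eta\le2/J$, and the new law $Q'\in\mathcal F_\lambda$ satisfies $Q'\ge(1-\eta)Q$. Thus $\mathbb E_Q\phi\le(1-2/J)^{-1}\le e^{4/J}$. ∎

**Lemma B.2.** Let $z_1,\dots,z_k$ be i.i.d., and let $w\ge0$ have mean one. For every $\lambda\in\Lambda$,
$$\mathbb E\sup_{\phi\in\Phi_\lambda}\Big|\frac1k\sum_iw(z_i)\log\phi(z_i)-\mathbb E[w\log\phi]\Big|\le\frac2J+\Gamma\sqrt{\frac{\mathbb Ew^2}k},$$
where $\Gamma=O(b^{3/2}\sqrt m)$. Under margin $\sigma$, one may instead take $\Gamma=O\big(J^2\sigma^{-2}\sqrt{\log(2m)}\big)$.

*Proof.* Let $\xi_i$ be independent uniform signs. For a finite class $\mathcal N$ of functions bounded by $C$, Massart's maximal inequality and Jensen's inequality give
$$\mathbb E\max_{f\in\mathcal N}\Big|\frac1k\sum_i\xi_iw(z_i)f(z_i)\Big|\le C\sqrt{\frac{2\log(2|\mathcal N|)\,\mathbb Ew^2}k}.\tag{6}$$

The set $\Phi_\lambda$ lies in the span of the $2m$ functions $\mathbf 1_g$ and $\mathbf 1_g\mathbf 1_{Y=1}$, inside the sup-norm ball of radius $|\mathcal S|J$. By the volume bound, it contains a $J^{-2}$-net of size at most $(3|\mathcal S|J^3)^{2m}\le e^{8mb}$. Moving to the net changes $\log\phi$ by at most $1/J$, and so changes the expected supremum by at most $2/J$. Symmetrisation and (6) with $C=b$ prove the first bound.

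For the second bound, take the distribution in the margin condition and redraw its label independently, equal to $1$ with probability $(1+\tau)\lambda/2$. Every $f_j$ then has mean at most $-\sigma^2/(2J)$. Since certificates are positive, $\sum_j\mu_j\le2J/\sigma^2$.

The logarithm is $J$-Lipschitz on $[1/J,\infty)$. Symmetrisation and contraction therefore bound the expected supremum by
$$4J\cdot\frac{2J}{\sigma^2}\cdot\mathbb E\max_j\Big|\frac1k\sum_i\xi_iw(z_i)f_j(z_i)\Big|.$$
There are at most $3m^2$ functions $f_j$, each bounded by one. Apply (6). ∎

### B.II The Law of the Sampler

From now on, $w=dP/dQ_0$. For a pool $\omega=(z_1,\dots,z_N)$, let
$$Z_\omega=\frac1N\sum_je^{U(z_j)}.$$
Write $\mathbb E_*$ for expectation when $z_1\sim P$ and the other points are independent draws from $Q_0$. Define
$$\bar L(U)=\mathbb E_*\big[-U(z_1)+\log Z_\omega\big],\qquad O_\lambda=\max_{\phi\in\Phi_\lambda}\mathbb E_P\log\phi.$$
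For fixed $U$, the training loss $L(U)$ is an average of $n$ independent terms with mean $\bar L(U)$.

**Lemma B.3.** Let $U$ be bounded and $\lambda\in\Lambda$. Let $\hat Q$ be the law of the sampler run with $U$ and $\lambda$. Then
$$\mathrm{KL}(P,\hat Q)\le\mathrm{KL}(P,Q_0)+\bar L(U)+O_\lambda+\frac4J+\Gamma\sqrt{\frac\chi N},\tag{7}$$
$$\mathrm{KL}(P,Q_0)+\bar L(U)\le\mathrm{KL}(P,Q_0^U)+\frac\chi N.\tag{8}$$

*Proof.* For a pool point $z$ in cell $a$, let $\varrho_\omega(z)=r_\omega(a)/q_\omega(a)$. This ratio is bounded above by Lemma B.1, and below by $e^{-2\|U\|_\infty}/N$. Given $\omega$, the sampler selects the $j$th point with probability
$$\frac{e^{U(z_j)}}{NZ_\omega\,\varrho_\omega(z_j)}.$$
By symmetry, $\hat Q\ge\psi\,Q_0$ as measures, where
$$\psi(z)=\mathbb E_{Q_0^N}\Big[\frac{e^{U(z_1)}}{Z_\omega\,\varrho_\omega(z_1)}\ \Big|\ z_1=z\Big].$$
Jensen's inequality now gives
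$$\mathrm{KL}(P,\hat Q)\le\mathrm{KL}(P,Q_0)-\mathbb E_P\log\psi\le\mathrm{KL}(P,Q_0)+\bar L(U)+\mathbb E_*\log\varrho_\omega(z_1).$$
The function $\varrho_\omega$ does not depend on the order of the pool. Hence, by Lemma B.1(b),
$$\mathbb E_*\log\varrho_\omega(z_1)=\mathbb E_{Q_0^N}\frac1N\sum_jw(z_j)\log\varrho_\omega(z_j)\le\frac2J+\mathbb E_{Q_0^N}\sup_{\phi\in\Phi_\lambda}\frac1N\sum_jw(z_j)\log\phi(z_j).$$
Lemma B.2 completes the proof of (7).

For (8), let $Z=\mathbb E_{Q_0}e^U$. We must show that $\mathbb E_*\log(Z_\omega/Z)\le\chi/N$. Shuffling the pool leaves $Z_\omega$ unchanged. The shuffled pool has density $\bar w=\frac1N\sum_jw(z_j)$ with respect to $Q_0^N$. Since $\mathbb E_{Q_0^N}Z_\omega=Z$, (DV) and Jensen's inequality give
$$\mathbb E_*\log\frac{Z_\omega}Z\le\mathbb E_{Q_0^N}[\bar w\log\bar w]\le\log\mathbb E_{Q_0^N}\bar w^2=\log\Big(1+\frac{\chi-1}N\Big)\le\frac\chi N.\qquad∎$$

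### B.III Combining the Bounds

**The first sample.** Apply Lemma B.2 under $P$ with constant weight one. Then apply the bounded differences inequality and a union bound over $\Lambda$. With probability at least $1-\delta/2$, the empirical mean of every $\log\phi$ with $\phi\in\bigcup_\lambda\Phi_\lambda$ is within
$$\varepsilon_1=\frac2J+\frac\Gamma{\sqrt n}+b\sqrt{\frac{2\log(2J/\delta)}n}$$
of its mean under $P$. By the choice of $\hat\phi_\lambda$ and $\hat\lambda$, it follows that
$$O_{\hat\lambda}\le\mathbb E_P\log\hat\phi_\lambda+2\varepsilon_1\qquad\text{for every }\lambda\in\Lambda.\tag{9}$$

**The training pools.** Condition on the first sample. Let $A=\bar B+b$ and
$$\mathcal H'=\mathcal H\cup\{b^{-1}\log\hat\phi_\lambda:\lambda\in\Lambda\}.$$
Then $\mathcal U:=\mathcal H_{\bar B}+\mathcal V$ is contained in $A\cdot\mathrm{conv}(\pm\mathcal H')$. The loss on one pool lies in $[-2A,2A]$, and it is $2$-Lipschitz in the sup norm of $U$ on that pool.

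We cover this loss class by Maurey's sampling argument. Write $U\in\mathcal U$ as the mean of a random element of $\pm A\mathcal H'$. For $0<r\le2A$, average $k=\lceil8A^2r^{-2}\log(4nN)\rceil$ independent copies of that element. By Hoeffding's inequality and a union bound, some such average is within $r/2$ of $U$ at all $nN$ training points. The loss class therefore has an empirical $r$-cover of size $\mathcal N(r)\le(2|\mathcal H'|)^k$.

Dudley's bound, in the form given by Srebro et al. (2010), says that its empirical Rademacher average is at most
$$4r_0+\frac{12}{\sqrt n}\int_{r_0}^{2A}\sqrt{\log\mathcal N(r)}\,dr\qquad(0<r_0\le2A).$$
Take $r_0=A/\sqrt n$. By symmetrisation and bounded differences, with probability at least $1-\delta/2$,
$$\sup_{U\in\mathcal U}|L(U)-\bar L(U)|\le\varepsilon_2=O\!\left(\frac A{\sqrt n}\Big(\log(2n)\sqrt{\log(2|\mathcal H|+2J)\log(4nN)}+\sqrt{\log(4/\delta)}\Big)\right).$$

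**Comparison with a competitor.** Assume that both events hold. The hypotheses on $\bar B$ ensure that $U_T\in\mathcal U$. Apply (7) to $U_T$ and (8) to any $U^\circ\in\mathcal U$. This gives
$$\mathrm{KL}(P,\hat Q)\le\big[\mathrm{KL}(P,Q_0^{U^\circ})+O_{\hat\lambda}\big]+\big[L(U_T)-L(U^\circ)\big]+2\varepsilon_2+\frac4J+\frac\chi N+\Gamma\sqrt{\frac\chi N}.\tag{10}$$
Given $F^\circ\in\mathcal H_{\bar B}$, we bound the first bracket in two ways.

*Fair competitors.* Suppose $Q^\circ=Q_0^{F^\circ}$ is fair. Choose $\lambda$ for $Q^\circ$ by Lemma B.1(c), and put $U^\circ=F^\circ+\log\hat\phi_\lambda$. Then
$$\mathrm{KL}(P,Q_0^{U^\circ})=\mathrm{KL}(P,Q^\circ)-\mathbb E_P\log\hat\phi_\lambda+\log\mathbb E_{Q^\circ}\hat\phi_\lambda.$$
By (9), the first bracket is at most $\mathrm{KL}(P,Q^\circ)+2\varepsilon_1+4/J$.

*Arbitrary competitors.* Put $U^\circ=F^\circ$. Apply Lemma B.1(c) to a fair distribution attaining $\mathrm{OPT}$. For the resulting $\lambda$, (DV) gives $\mathbb E_P\log\hat\phi_\lambda\le\mathrm{OPT}+4/J$. By (9), the first bracket is at most $\mathrm{KL}(P,Q_0^{F^\circ})+\mathrm{OPT}+2\varepsilon_1+4/J$.

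For part (a), use the fair competitor $F^\circ=0$. Then $U^\circ\in\mathcal V$, so $L(U_0)\le L(U^\circ)$. Lemma A.1(a) bounds the second bracket of (10) by $-\sum_t\kappa_t$.

For part (b), bound the second bracket by Lemma A.1(b). Then take the infimum over both kinds of competitor with $F^\circ\in\mathcal H_B$.

In either case, the remaining error is
$$2\varepsilon_1+2\varepsilon_2+\frac8J+\frac\chi N+\Gamma\sqrt{\frac\chi N}.$$
Its terms in $1/J$ total $12/J\le\varepsilon/2$. The stated sizes $n$ and $N$ make the rest at most $\varepsilon/2$, for either value of $\Gamma$. ∎

## C Proof of Theorem 4.1

**The instances.** Fix $0<\beta'<\alpha'<1$ and an integer $d\ge T$, and put $\kappa'=\mathrm{kl}(\alpha',\beta')$. Let $\mathcal X=\{1,\dots,M\}\times[0,1)^d$. We call the first coordinate of an input its *block*. Draw independent uniform shifts $\xi_{j,i}\in[0,1)$, and define the bits
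$$u_i(j,x_1,\dots,x_d)=\mathbf 1\{(x_i-\xi_{j,i})\bmod1<\beta'\}.$$
Let $\varpi(1)=\alpha'/\beta'$ and $\varpi(0)=(1-\alpha')/(1-\beta')$. Let $P_{\mathcal X}$ have density $\prod_i\varpi(u_i)$ with respect to the uniform law.

For every value of the shifts, the block is uniform under both laws, and the bits are i.i.d. and independent of the block. The bits have mean $\beta'$ under the uniform law and $\alpha'$ under $P_{\mathcal X}$.

Represent each cell by one pair $(y,s)$, and set
$$Q_0=\mathrm{Unif}(\mathcal X)\otimes q^*,\qquad P=P_{\mathcal X}\otimes p.$$
Then $Q_0$ is fair and $\mathrm{KL}(P,Q_0)=\mathrm{OPT}+d\kappa'$. Below, $o(1)$ denotes convergence to zero in probability as $M\to\infty$, uniformly over boosters.

**The history.** We keep a record that determines everything the booster has seen. To *expose* block $j$ is to record all shifts $\xi_{j,\cdot}$. To *reveal* bit $i$ is to record all shifts $\xi_{\cdot,i}$.

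Initially, record the booster's coins and examples, and expose the blocks of the examples. The likelihood of the examples involves only those blocks, so the other shifts remain independent and uniform. This stays true whenever the next shifts to be recorded are chosen as a function of the record.

At each call $(P^W,R)$, first expose all blocks of $R$-mass above $M^{-1/2}$. The reply will then reveal at most one bit. We expose blocks in the same way once more at the end. At most $n+(T+1)\sqrt M$ blocks are ever exposed, and their total $P^W$-mass is $o(1)$.

**Concentration.** Suppose that the record determines a distribution $\mu$ and a function $\psi(z,u)$ bounded by $C$. Suppose also that $\mu$ gives every unexposed block mass at most $M^{-1/2}$. Given the record, the contributions of different blocks to
$$\int\psi(z,u(z))\,d\mu(z)$$
are independent, so its conditional variance is at most $C^2M^{-1/2}$. The integral is therefore within $o(1)$ of its conditional mean. That mean is computed by treating the unrevealed bits on unexposed blocks as independent $\mathrm{Bernoulli}(\beta')$ variables.

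This applies to integrals under $R$. It also applies under $P$: take $\mu=\mathrm{Unif}(\mathcal X)\otimes p$ and include $\prod_i\varpi(u_i)$ in $\psi$. An expectation under $P^W$ is a ratio of two such integrals, with denominator at least $e^{-W_0}$. Since $\mathbb E[\varpi(u)(u-\alpha')]=0$ for $u\sim\mathrm{Bernoulli}(\beta')$, we obtain
$$\mathbb E_{P^W}u_i=\alpha'+o(1)\qquad\text{for every unrevealed }i.\tag{11}$$

**The output.** Let $Q$ be the fair output. We may assume that $\mathrm{KL}(p,q)<\infty$. Put $R=\sum_ap(a)Q(\cdot\mid a)$, and expose its blocks of mass above $M^{-1/2}$.

On unexposed blocks, let $f$ be the sum of $\log\varpi(u_i)$ over the unrevealed bits. Set $f=0$ elsewhere. Concentration gives $\mathbb E_Re^f=1+o(1)$. At least $d-T$ bits are unrevealed, so $\mathbb E_Pf\ge(d-T)\kappa'-o(1)$. By (2) and (DV),
$$\mathrm{KL}(P,Q)=\mathrm{KL}(p,q)+\mathrm{KL}(P,R)\ge\mathrm{OPT}+(d-T)\kappa'-o(1).\tag{12}$$
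It remains to specify the replies.

**Part (a).** Take $\alpha'>\alpha$ and $\beta'<\beta$ so close to $\alpha$ and $\beta$ that $\kappa\le\kappa'\le\kappa+\varepsilon/(2T)$. At call $t$, let $\tilde u=u_t$ on unexposed blocks and $\tilde u=0$ elsewhere. Reveal bit $t$ and return
$$c_t=\ell+(1-\ell)\tilde u.$$
By (11) and concentration, with probability tending to one,
$$P^W(\tilde u=1)\ge\alpha,\qquad R(\tilde u=1)\le\beta.$$
These are the two edge conditions. Since $\beta<1/2$, we also have
$$\mathrm{Var}_R\,c_t\le(1-\ell)^2\beta(1-\beta)=v.$$
Finally, (12) gives $\Delta(Q)\le T\kappa+\varepsilon/2+o(1)$.

**Part (b).** Take $d=2T$, $\vartheta=B/d\le1$, $\beta'=1/2$ and $\alpha'=(1+\tanh\vartheta)/2$. Let $\mathcal H=\{h_i=2u_i-1:i\le d\}$. For $F=\vartheta\sum_ih_i\in\mathcal H_B$, the density $Q_0^F=P_{\mathcal X}\otimes q^*$ is fair and attains $\mathrm{OPT}$. Hence $K_B=\mathrm{OPT}$.

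At each call, every gap $\mathbb E_{P^W}h_i-\mathbb E_Rh_i$ is within $o(1)$ of a number determined by the record. Choose the index whose number is largest in absolute value, reveal that bit, and return $h_i$ with the corresponding sign. With probability tending to one, this is a $(1,\iota)$-response.

By Pinsker's inequality, and since $\tanh\vartheta\ge0.76\,\vartheta$ on $[0,1]$, we have $\kappa'\ge\frac12\tanh^2\vartheta>\vartheta^2/4$. Thus $(d-T)\kappa'>B^2/(16T)$, and (12) gives the claim.

In both parts, choose $M$ so large that all conclusions hold with probability at least $1-\varepsilon$. By averaging, they then do so for some fixed value of the shifts. ∎

## D Proof of Proposition 4.2

We reduce from maximum independent set. Given a graph on $\{1,\dots,d\}$, let $\mathcal S$ consist of the empty set, the singletons and the edges. Let $\mathcal X=\{-1,1\}$ and $\mathcal Y=\{0,1\}$.

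Under $Q_0$, the three coordinates are independent, $s$ and $y$ are uniform, and $x=1$ with probability $1/3$. Under $P$, we have $x=1$, the label is uniform, and $s$ is an independent uniform singleton. Let
$$h_i(x,y,s)=x\,\mathbf 1\{i\in s\},\qquad B=d.$$

For $F=\sum_i\vartheta_ih_i$, put $\vartheta(s)=\sum_{i\in s}\vartheta_i$. The label remains independent under $Q_0^F$, and
$$Q_0^F(s)\ \propto\ \tfrac13e^{\vartheta(s)}+\tfrac23e^{-\vartheta(s)}.$$
The right side equals one at $s=\emptyset$. So $Q_0^F$ is fair exactly when it equals one for all $s$, that is, when every $\vartheta(s)$ lies in $\{0,\log2\}$. Equivalently, $\vartheta=(\log2)\mathbf 1_I$ for an independent set $I$.

In that case $F\in\mathcal H_B$ and $\mathbb E_{Q_0}e^F=1$, so
$$\mathrm{KL}(P,Q_0^F)=\mathrm{KL}(P,Q_0)-\frac{|I|\log2}d.$$
Approximating the infimum to within $1/(3d)$ therefore determines the size of a maximum independent set. ∎
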